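\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}

\begin{document}

\title{Uniformly Sampled Rows and Columns Preserve the Distance\\ to Every Incoherent Low-Rank Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that $O(\mu r(\log 2r+\eps^{-2}\log(1/\eps)))$ uniformly random rows and columns of an arbitrary matrix determine its squared distance to all $\mu$-incoherent matrices of rank $r$ simultaneously, up to a factor $1\pm\eps$ and one common additive constant. The sample can therefore replace the data in every least-squares problem over such matrices. The sketch is computed in sublinear time, and the number of entries read is optimal among non-adaptive methods up to the factor $\log(1/\eps)$. The guarantee extends to tensors.
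\end{abstract}

\section{Introduction}

Many tasks ask for the matrix closest to a data matrix $A\in\R^{M\times N}$ within a structured low-rank family. The truncated SVD, co-clustering, and sign or nonnegative factorization are examples. Randomized sketches \cite{HMT,TYUC} make such tasks cheaper, but forming a sketch still touches every entry.

Bajaj, Wang and Wang \cite{BWW} proposed SketchyCoreSVD, which sketches only a uniform sample of rows and columns, and they observed that little accuracy is lost. Their guarantee is weaker than this observation in three ways. Its error factor grows like $p^{-1/2}q^{-1}$ as the sampling ratios $p,q$ shrink. It depends on the coherence of the computed bases, and they leave open how to bound that coherence. It also concerns only the SVD, and only when the leading singular vectors of $A$ are incoherent, which cannot be checked from the sample.

We ask in what generality subsampling loses nothing. The strongest standard notion is a cost-preserving sketch \cite{FSS,CEMMP,CMM}, which preserves the cost of \emph{every} candidate solution up to a relative error and a common constant. For general matrices such sketches must read a constant fraction of the data, because one unseen entry can decide the optimum. We show that this obstacle disappears once incoherence is required of the \emph{candidates}, with no assumption on the data. From a uniform sample we build $\hat A$ such that, for some number $c$,
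\begin{equation}\label{eq:main}
\Big|\,\|A-L\|_F^2-\|\hat A-L\|_F^2-c\,\Big|\le\eps\,\|A-L\|_F^2
\qquad\text{for every incoherent $L$ of rank at most $r$.}
\end{equation}

To our knowledge, earlier results on uniform sampling are of two kinds.\footnote{Appendix~\ref{app:prior} compares the guarantees and credits the ideas we borrow.} The first kind recovers one matrix under assumptions on $A$ \cite{CD,XJZ,BWW,CY,Hariri}; see also the survey \cite[Section~11.6.5]{EKN}. The second kind holds for all candidates, but with additive error, as in weak regularity and the sampling of dense constraint problems \cite{FK,AFKK,RV}. Karpinski and Schudy \cite{KS} reach relative error for certain dense problems with bounded weights over a finite alphabet, reading the whole input. The bound \eqref{eq:main} has relative error, covers all candidates, and allows unbounded entries. Our contributions are:
\begin{itemize}
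\item the guarantee \eqref{eq:main} for every matrix, from a non-adaptive uniform sample and in sublinear time (Theorem~\ref{thm:main}), with nearly matching lower bounds (Theorem~\ref{thm:lower});
\item an answer to the coherence question of \cite{BWW}: no such bound holds for the QR basis, but a modified basis has at most $16$ times the coherence (Theorem~\ref{thm:basis});
\item a rank $r$ approximation of any matrix that is within $1+\eps$ of the best incoherent one, computed from the sample by one semidefinite program (Theorem~\ref{thm:sdp});
\item the extension of \eqref{eq:main} to tensors of any fixed order (Theorem~\ref{thm:tensor}).
\end{itemize}

\section{Algorithm}

\subsection{The Cost-Preserving Sketch}\label{sec:alg}

All matrices are real. We write $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms, $|\cdot|$ for the Euclidean norm, and $[[Y]]_r$ for a best rank $r$ approximation of $Y$. The letters $C,C_0$ denote absolute constants. An $m\times M$ \emph{sampler} has rows $\sqrt{M/m}\,e_{i_t}^*$, where $i_1,\dots,i_m$ are independent and uniform in $\{1,\dots,M\}$.

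Fix a rank $r\ge1$, coherence levels $\mu,\nu\ge1$ and an accuracy $0<\eps\le1/2$. Set
\[
\alpha=\frac{\mu r}{M},\qquad \beta=\frac{\nu r}{N},\qquad \eta=\frac{\eps}{C_0},\qquad \ell=16\log\frac1\eta,
\]
\begin{equation}\label{eq:sizes}
m=\big\lceil C\mu r\big(\log 2r+\eps^{-2}\log(1/\eps)\big)\big\rceil,\qquad
n=\big\lceil C\nu r\big(\log 2r+\eps^{-2}\log(1/\eps)\big)\big\rceil .
\end{equation}
Here $C_0$ is large, and $C$ is large enough that $m\ge\mu r\ell/\eta^2$ and $n\ge\nu r\ell/\eta^2$. We use two subroutines.

\medskip\noindent\textbf{Basis$(Y,\alpha)$.} Compute a compact SVD $[[Y]]_r=W\Sigma V^*$, with singular values in decreasing order. In each row of $W$, keep the longest initial segment of squared norm at most $4\alpha$ and set the rest to zero. Call the result $W'$, and let $F=(W-W')\Sigma$. Let the columns of $O$ be orthonormal eigenvectors spanning the positive eigenspace of $\Sigma^2-4F^*F$. Return an orthonormal basis of the range of $W'\Sigma O$.

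\medskip\noindent\textbf{Extend$(Y,S)$.} Here $Y$ has rows $y_1^*,\dots,y_M^*$ and $S$ is an $m\times M$ sampler. Let $D$ be diagonal with $D_{ii}=\min\{\sqrt{\ell M/m}\,|y_i|,\ \|Y\|_F\}$. Solve
\begin{equation}\label{eq:extend}
\min\big\{\|Y-KSY-DJ\|_F^2:\ \|K\|_2\le2,\ \|J\|_2\le2\big\}
\end{equation}
to additive accuracy $\eta^2(\|Y\|_F^2+\|SY\|_F^2)$, and return $K\in\R^{M\times m}$.

\medskip
The method has two stages.
\begin{enumerate}
\item Sampling. Draw independent samplers $S_0,S$ of size $m\times M$ and $T_0,T$ of size $n\times N$. Read $S_0A$, $SA$, $AT_0^*$ and $AT^*$.
\item Computations.
\begin{itemize}
\item Compute $Q=\text{Basis}(AT_0^*,\alpha)$, $P=\text{Basis}((S_0A)^*,\beta)$, and the pilot approximation
\[
\hat L=Q(S_0Q)^\dagger S_0A .
\]
Write $\Pi=QQ^*$ and $\Pi'=PP^*$.
\item For the residual $B=A-\hat L$, form only $X=SB$ and $Y=BT^*$. Compute $K=\text{Extend}(Y,S)$.
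\item Return, in factored form, $\hat A=\hat L+[[\hat B]]_k$, where $k=\lceil r/\eta^2\rceil$ and
\[
\hat B=\Pi S^*X+(I-\Pi)YT\,\Pi'+(I-\Pi)KX(I-\Pi').
\]
\end{itemize}
\end{enumerate}

Problem \eqref{eq:extend} is convex. Its gradient is Lipschitz with constant $2(\|Y\|_F^2+\|SY\|_F^2)$, and its feasible set lies in a Frobenius ball of squared radius $4(m+n)$. Hence $O((m+n)/\eta^2)$ projected gradient steps suffice \cite[Theorem~10.21]{Beck}. Each projection clips singular values. Charging the usual cost for an SVD, the totals are as follows.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
entries read & arithmetic operations & size of $\hat A$\\ \hline
at most $2(mN+nM)$ & $O((M+N)(m+n)^3/\eps^2)$ & $O((M+N)r/\eps^2)$\\ \hline
\end{tabular}
\end{center}

\subsection{Theoretical Guarantees}

The \emph{leverage scores} of a subspace are the squared row norms of an orthonormal basis.

\begin{definition}
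$\cL=\cL(r,\mu,\nu)$ is the set of $M\times N$ matrices of rank at most $r$ whose column space has leverage scores at most $\mu r/M$ and whose row space has leverage scores at most $\nu r/N$. For a matrix $A$, let $\tau=\min_{L\in\cL}\|A-L\|_F$.
\end{definition}

The set $\cL$ is closed and contains $0$, so the minimum exists. The hypothesis of \cite{BWW} is that $[[A]]_r\in\cL$, in which case $\tau=\|A-[[A]]_r\|_F$. We do not assume it.

The first result says that an incoherent basis can be computed whenever one exists.

\begin{theorem}\label{thm:basis}
For every matrix $Y$, the output $Q=\mathrm{Basis}(Y,\alpha)$ has at most $r$ columns and leverage scores at most $16\alpha$. Moreover,
\[
\|Y-QQ^*Y\|_F\le5\,\|Y-UU^*Y\|_F
\]
for every $U$ with at most $r$ orthonormal columns and leverage scores at most $\alpha$.
\end{theorem}

\begin{remark*}
The QR basis of \cite{BWW} has no such property. Let $k\ge2$ be its sketch size and take $r=1$. Put $A=2\cdot\mathbf 1\mathbf 1^*/\sqrt{MN}+\sum_{j<k}x_jy_j^*$, where the $x_j$ are orthonormal, orthogonal to $\mathbf 1$, and supported on the first $k$ coordinates. Let the $y_j$ be the orthonormal polynomials of degrees $1,\dots,k-1$ on $N$ points. Then $\mu=\nu=1$. Any $k$ columns of $A$ span its range, so the Gaussian sketch does too, almost surely. This range contains $e_1-e_2$, so the computed basis has coherence $\mu'\ge M/(2k)$.
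\end{remark*}

\begin{theorem}\label{thm:main}
Let $A\in\R^{M\times N}$ be arbitrary. With probability at least $0.9$, the output $\hat A$ of Section~\ref{sec:alg} has the following property. There is a number $c$ with $|c|\le C\tau^2$ such that
\[
(1-\eps)\|A-L\|_F^2\ \le\ \|\hat A-L\|_F^2+c\ \le\ (1+\eps)\|A-L\|_F^2\qquad\text{for all }L\in\cL(r,\mu,\nu).
\]
\end{theorem}

\begin{remark*}
The sample sizes do not depend on $M$, $N$, a spectral gap, or the size of the entries. The number $c$ cannot be estimated from the sample, since it must absorb any large entry that was missed. It is not needed to compare candidates.

The main difficulty is that $L$ may be chosen after the sample is seen, and may concentrate on heavy rows and columns that were not sampled. The key step is Lemma~\ref{lem:extend}: every matrix can be extrapolated from a uniform sample of its rows by an operator of norm at most $2$, with an error that incoherent subspaces barely detect.
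\end{remark*}

\begin{theorem}\label{thm:lower}
Suppose that an algorithm reads at most $b$ entries and, for every $A$, with probability at least $0.9$ returns a matrix $\hat A$ satisfying \eqref{eq:main} on $\cL(r,\mu,\nu)$ for some $c$.
\begin{enumerate}
\item[(a)] If the entries are chosen non-adaptively and $\eps<1/4$, then $b\ge\frac1{512}\min\{MN,\ (\mu N+\nu M)r/\eps^2\}$.
\item[(b)] If $\mu,\nu\ge2$, $M,N\ge Cr$ and $\eps\le1/33$, then $b\ge\frac1C\min\{MN,\ (M+N)r/\eps^2\}$, even if the entries are chosen adaptively.
\end{enumerate}
\end{theorem}

\begin{remark*}
The term $\log r$ is also needed. If $A\in\cL$, then \eqref{eq:main} makes $A$ the unique point of $\cL$ nearest to $\hat A$, so $A$ is recovered exactly. For $\mu=\nu$ and $2\le r\le\min\{M,N\}$, non-adaptive exact recovery with probability $0.9$ requires $\Omega(\min\{MN,(M+N)\mu r\log r\})$ entries \cite[Corollary~3]{Hariri}. Thus for $\mu=\nu$ the non-adaptive complexity of \eqref{eq:main} is determined up to the factor $\log(1/\eps)$. We do not know whether that factor can be removed.
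\end{remark*}

\section{Applications}

This section gives consequences of Theorem~\ref{thm:main}. We have not optimized constants, and we report no experiments.

\subsection{Constrained Low-Rank Approximation}

\begin{corollary}\label{cor:opt}
On the event of Theorem~\ref{thm:main}, the following holds for all nonempty $\mathcal C\subseteq\cL$ at once. If $\tilde L\in\mathcal C$ satisfies $\|\hat A-\tilde L\|_F^2\le(1+\gamma)\inf_{L\in\mathcal C}\|\hat A-L\|_F^2$ with $\gamma\ge0$, then
\[
\|A-\tilde L\|_F^2\le(1+4\eps+C\gamma)\inf_{L\in\mathcal C}\|A-L\|_F^2 .
\]
\end{corollary}
\begin{proof}
Let $a$ and $\hat a$ be the infima of the squared errors for $A$ and $\hat A$. Then $\hat a+c\le(1+\eps)a$ and $|c|\le C\tau^2\le Ca$, so $\hat a=O(a)$. Therefore $(1-\eps)\|A-\tilde L\|_F^2\le\hat a+c+\gamma\hat a\le(1+\eps)a+O(\gamma a)$.
\end{proof}

The family $\mathcal C$ may be chosen after sampling. In the following examples incoherence is automatic.
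\begin{itemize}
\item \emph{Balanced co-clustering.} The candidates are block-constant matrices with at most $r$ row clusters of size at least $M/(\mu r)$ and at most $r$ column clusters of size at least $N/(\nu r)$. This includes balanced correlation clustering and least-squares fitting of block models.
\item \emph{Sign factorization.} The candidates are $xy^*$ with $x,y$ sign vectors, so $r=\mu=\nu=1$. For a sign matrix $A$ this is the Gale--Berlekamp game. Approximating its optimal \emph{value} requires a number of queries proportional to the input size \cite{KS}. By Corollary~\ref{cor:opt}, a $(1+\eps)$-optimal \emph{solution} is determined by $O((M+N)\eps^{-2}\log(1/\eps))$ entries, for any real $A$.
\item \emph{Orthogonal synchronization.} The candidates are $GG^*$, where $G$ is a stack of $r\times r$ orthogonal matrices, so $\mu=\nu=1$.
\end{itemize}
Corollary~\ref{cor:opt} bounds the data that must be read. Optimizing over $\mathcal C$ is a separate task, now posed on an explicit matrix of rank $O(r/\eps^2)$.

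\subsection{Near-Optimal Rank $r$ Approximation}

For $\mathcal C=\cL$ that task reduces to convex programming if the output may be somewhat more coherent.

\begin{theorem}\label{thm:sdp}
Let $A$ be arbitrary. Sample uniformly $O(\mu r(\eps^{-1}\log2r+\eps^{-3}\log(1/\eps)))$ rows, and the same number of columns with $\nu$ in place of $\mu$. Then the method of Section~\ref{sec:alg}, one semidefinite program and three spectral decompositions give, with probability at least $0.9$, a matrix $\tilde L\in\cL(r,C\mu/\eps,C\nu/\eps)$ with
\[
\|A-\tilde L\|_F^2\le(1+\eps)\min_{L\in\cL(r,\mu,\nu)}\|A-L\|_F^2 .
\]
\end{theorem}

Under the hypothesis of \cite{BWW}, the right side is $(1+\eps)\|A-[[A]]_r\|_F^2$.

\subsection{Tensors}

Fix $d\ge2$. Let $\cL_d$ be the set of $N_1\times\dots\times N_d$ tensors whose mode-$j$ unfolding has a column space of dimension at most $r$ and leverage scores at most $\mu r/N_j$, for each $j$.

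\begin{theorem}\label{thm:tensor}
Let $m$ be as in \eqref{eq:sizes}, with $C$ depending on $d$. There is a non-adaptive algorithm that reads $O(m^{d-1}\sum_jN_j+m^d)$ entries of an arbitrary tensor $A$ and uses $(\sum_jN_j)\,m^{O(d)}$ operations. With probability at least $0.9$ it returns, in factored form, a tensor $\hat A$ satisfying \eqref{eq:main} for all $L\in\cL_d$ with a common $c$.
\end{theorem}

For fixed $d,r,\mu,\eps$, the cost is linear in the side length. We do not claim optimality in $\eps$ for $d\ge3$.

\appendix

\section{Earlier Guarantees}\label{app:prior}

\begin{center}\small
\begin{tabular}{|l|l|l|l|}
\hline
& data read & assumption on $A$ & guarantee\\ \hline
\cite{FSS,CEMMP,CMM} & all entries & none & all rank $r$ projections, relative\\ \hline
\cite{FK,AFKK} & uniform sample & bounded entries & all cuts, additive\\ \hline
\cite{CD,BWW} & rows and columns & incoherent low-rank part & one output, factor grows with $M,N$\\ \hline
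\cite{KLLST} & uniform entries & incoherent low-rank part & one output, factor $r^{1.5+o(1)}$\\ \hline
Theorem~\ref{thm:main} & rows and columns & none & all incoherent candidates, relative\\ \hline
\end{tabular}
\end{center}

Several of our ingredients have precedents. Sampling the residual of a rough solution is standard for coresets, and \cite{KS} likewise combines a rough solution with an additive method. Chiu and Demanet \cite{CD} identified the need to regularize the middle factor of a skeleton. Down-weighting rows to justify uniform sampling appears in \cite{CLMMPS}. Hardt \cite{Hardt} controls the coherence of a QR basis by adding noise. Lemma~\ref{lem:trace} uses the dimension-free device of \cite{Minsker}. Splittings like Lemma~\ref{lem:factor} are familiar in operator theory \cite{Pisier}; we prove the form we need.

\section{Proof of Theorem 1}

Let $\rho\le r$ be the number of columns of $W$, and let $\sigma_1\ge\dots\ge\sigma_\rho$ be the diagonal of $\Sigma$. Clearly $Q$ has at most $\rho$ columns.

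\textbf{Leverage scores.} If $x\in\operatorname{range}(O)$, then $|Fx|\le|\Sigma x|/2$. Hence $|W'\Sigma x|\ge|\Sigma x|-|Fx|\ge|\Sigma x|/2$. The rows of $W'$ have norm at most $2\sqrt\alpha$, so every coordinate of $W'\Sigma x$ has absolute value at most $2\sqrt\alpha\,|\Sigma x|\le4\sqrt\alpha\,|W'\Sigma x|$. Thus the coordinates of every unit vector in $\operatorname{range}(Q)$ are bounded by $4\sqrt\alpha$, and so are the row norms of $Q$.

\textbf{Bound for $F$.} Put $e=\|Y-UU^*Y\|_F$. Let $w_i^*$ and $z_i^*$ be the rows of $W$ and $UU^*W$. Then $|z_i|\le\sqrt\alpha$, and since $W\Sigma=YV$,
\[
\sum_i|\Sigma(w_i-z_i)|^2=\|(I-UU^*)YV\|_F^2\le e^2 .
\]
Suppose that row $i$ keeps $j<\rho$ entries. The first $j+1$ entries of $w_i$ have norm more than $2\sqrt\alpha$, so those of $w_i-z_i$ have norm more than $\sqrt\alpha$. Therefore $|\Sigma(w_i-z_i)|\ge\sigma_{j+1}\sqrt\alpha$. Row $i$ of $F$ is the part of $\Sigma w_i$ beyond position $j$, so its norm is at most
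\[
|\Sigma(w_i-z_i)|+\sigma_{j+1}|z_i|\le2|\Sigma(w_i-z_i)| .
\]
The other rows of $F$ vanish. Hence $\|F\|_F\le2e$.

\textbf{Approximation error.} Complete $O$ to an orthogonal matrix $[O\ O_\perp]$. We have $(I-QQ^*)W\Sigma O=(I-QQ^*)FO$ and $\|\Sigma O_\perp\|_F\le2\|FO_\perp\|_F$. So
\[
\|(I-QQ^*)W\Sigma\|_F^2\le\|FO\|_F^2+4\|FO_\perp\|_F^2\le16e^2 .
\]
Adding $\|Y-[[Y]]_r\|_F\le e$ completes the proof. \qed

\section{Proof of Theorem 2}

We first fix conventions and state the auxiliary lemmas. The notation $\lesssim$ hides an absolute constant that does not depend on $C_0$ or on the constant in \eqref{eq:sizes}. Every random estimate below comes from Markov's inequality or from \eqref{eq:chernoff}, and we let each fail with probability at most $10^{-3}$. There are fewer than $100$ of them, and none depends on the candidate $L$.

Let $S$ be an $m\times M$ sampler. Fix a matrix $G$ with rows $g_i^*$, and a matrix $U$ with rows $u_i^*$ that has at most $r$ orthonormal columns and leverage scores at most $16\alpha$. Direct computation gives
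\begin{equation}\label{eq:moments}
\E\|SG\|_F^2=\|G\|_F^2,\qquad
\E\|U^*(S^*S-I)G\|_F^2\le\frac Mm\sum_i|u_i|^2|g_i|^2\le16\eta^2\|G\|_F^2 .
\end{equation}
The matrix Chernoff bound \cite[Theorem~1.1]{Tropp} gives
\begin{equation}\label{eq:chernoff}
\mathbb P\{\sigma_{\min}(SU)^2\le1/2\}\le r\exp\big(-m/(128\mu r)\big)\le10^{-3}.
\end{equation}
The same statements hold for the column samplers.

For a matrix $G$ with $M$ rows, define
\[
\|G\|_{\row}=\sup\{\|U^*G\|_F:\ \|U\|_2\le1,\ \text{every row of $U$ has norm at most }\sqrt\alpha\}.
\]
For $G$ with $N$ rows, define $\|G\|_{\col}$ in the same way with $\beta$. These are norms. For any $H$ and any diagonal $D$,
\begin{equation}\label{eq:norm}
\|G\|_{\row}\le\|G\|_F,\qquad\|GH\|_{\row}\le\|G\|_{\row}\|H\|_2,\qquad\|DH\|_{\row}\le\sqrt\alpha\,\|D\|_F\|H\|_2 .
\end{equation}

The first lemma is proved in Section~\ref{sec:extend}.

\begin{lemma}\label{lem:extend}
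Let $Y$ be any fixed matrix with $M$ rows, and let $S$ be an $m\times M$ sampler. The minimum in \eqref{eq:extend} has expectation at most $16\eta^2\|Y\|_F^2$.
\end{lemma}

We have $\sqrt\alpha\,\|D\|_F\le\sqrt{\mu r\ell/m}\,\|Y\|_F\le\eta\|Y\|_F$. So Lemma~\ref{lem:extend}, \eqref{eq:moments} and \eqref{eq:norm} show that, whenever $Y$ is independent of $S$, the matrix $K=\text{Extend}(Y,S)$ satisfies
\begin{equation}\label{eq:K}
\|K\|_2\le2,\qquad\|Y-KSY\|_{\row}\lesssim\eta\|Y\|_F .
\end{equation}
The algorithm fits $K$ on the sampled columns only. The next lemma shows that $K$ then works on all columns.

\begin{lemma}\label{lem:additive}
Let $B$ be independent of $S$ and $T$, and let $K=\mathrm{Extend}(BT^*,S)$. Then $B-KSB=\Delta_1+\Delta_2$, where
\[
\|\Delta_1\|_{\row}\lesssim\eta\|B\|_F,\qquad\|\Delta_2^*\|_{\col}\lesssim\eta\|B\|_F .
\]
\end{lemma}
\begin{proof}
The matrix $Y=BT^*$ is independent of $S$, so $\|Y-KSY\|_{\row}\lesssim\eta\|Y\|_F\lesssim\eta\|B\|_F$. The stacked matrix $\tilde B=\left[\begin{smallmatrix}B\\SB\end{smallmatrix}\right]$ is independent of $T$, and $\|\tilde B\|_F\lesssim\|B\|_F$. The column version of \eqref{eq:K} gives a matrix $H$, used only in this proof, with
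\[
\|H\|_2\le2,\qquad\|\tilde B^*-HT\tilde B^*\|_{\col}\lesssim\eta\|B\|_F .
\]
Since $B-KSB=[\,I\ \ {-K}\,]\tilde B$ and $[\,I\ \ {-K}\,]\tilde BT^*=Y-KSY$,
\[
B-KSB=\underbrace{(Y-KSY)H^*}_{\Delta_1}+\underbrace{[\,I\ \ {-K}\,](\tilde B-\tilde BT^*H^*)}_{\Delta_2}.
\]
Now apply \eqref{eq:norm}, using $\|[\,I\ \ {-K}\,]\|_2\le\sqrt5$.
\end{proof}

We now prove the theorem.

\textbf{The pilot approximation.} Write $A=L_\star+E$ with $L_\star\in\cL$ and $\|E\|_F=\tau$. Let $U_\star,V_\star$ be orthonormal bases of the column and row spaces of $L_\star$. Theorem~\ref{thm:basis} gives
\[
\|(I-\Pi)AT_0^*\|_F\le5\|(I-U_\star U_\star^*)AT_0^*\|_F\le5\|ET_0^*\|_F\lesssim\tau .
\]
By \eqref{eq:chernoff}, $\sigma_{\min}(T_0V_\star)^2\ge1/2$. Hence $\|(I-\Pi)L_\star\|_F\le\sqrt2\,\|(I-\Pi)L_\star T_0^*\|_F\lesssim\tau$. The same argument applies to the rows, so
\begin{equation}\label{eq:range}
\|(I-\Pi)A\|_F\lesssim\tau,\qquad\|A(I-\Pi')\|_F\lesssim\tau .
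\end{equation}
The basis $Q$ is independent of $S_0$ and has leverage scores at most $16\alpha$. By \eqref{eq:chernoff}, $S_0Q$ has full column rank and $\|(S_0Q)^\dagger\|_2\le\sqrt2$. Therefore
\[
B=(I-\Pi)A-Q(S_0Q)^\dagger S_0(I-\Pi)A,\qquad\|B\|_F\lesssim\tau .
\]
For every $L\in\cL$, put $a_L=\|A-L\|_F\ge\tau$. The triangle inequality gives
\begin{equation}\label{eq:L}
\|L-\hat L\|_F,\quad\|(I-\Pi)L\|_F,\quad\|L(I-\Pi')\|_F\ \lesssim\ a_L .
\end{equation}

\textbf{Decomposition of the error.} Condition on $S_0,T_0$, which fixes $B$, $Q$ and $P$. Then
\[
A-\hat A=\underbrace{\Pi(I-S^*S)B+(I-\Pi)B(I-T^*T)\Pi'}_{E_1}
+\underbrace{(I-\Pi)(B-KSB)(I-\Pi')}_{E_2}
+\underbrace{\hat B-[[\hat B]]_k}_{E_3}.
\]
We bound the inner product of each part with $L-\hat L$.

\textbf{Bound for $E_1$.} By \eqref{eq:moments}, $\|E_1\|_F\lesssim\eta\tau$. Hence $|\ip{E_1}{L-\hat L}|\lesssim\eta\tau a_L$.

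\textbf{Bound for $E_2$.} Since $(I-\Pi)\hat L=0$,
\[
\ip{E_2}{L-\hat L}=\ip{\Delta_1+\Delta_2}{L_\perp},\qquad L_\perp=(I-\Pi)L(I-\Pi'),
\]
with $\Delta_1,\Delta_2$ from Lemma~\ref{lem:additive}. Let $U$ be an orthonormal basis of the column space of $L$, and let $U'=(I-\Pi)U$. Then $\|U'\|_2\le1$. Row $i$ of $\Pi U$ is no longer than row $i$ of $Q$, so the rows of $U'$ have norm at most $5\sqrt\alpha$. Since $L_\perp=U'\,U^*L(I-\Pi')$,
\[
|\ip{\Delta_1}{L_\perp}|\le\|U'^*\Delta_1\|_F\,\|L(I-\Pi')\|_F\le5\|\Delta_1\|_{\row}\|L(I-\Pi')\|_F\lesssim\eta\tau a_L .
\]
Using the row space of $L$ in the same way,
\[
|\ip{\Delta_2}{L_\perp}|\le5\|\Delta_2^*\|_{\col}\|(I-\Pi)L\|_F\lesssim\eta\tau a_L .
\]

\textbf{Bound for $E_3$.} We have $\|\hat B\|_F\le\|B\|_F+\|E_1\|_F+\|E_2\|_F\lesssim\tau$, because $\|KSB\|_F\le2\|SB\|_F$. So $\|E_3\|_2\le\|\hat B\|_F/\sqrt k\lesssim\eta\tau/\sqrt r$. The matrix $L-\hat L$ has rank at most $2r$, and therefore
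\[
|\ip{E_3}{L-\hat L}|\le\|E_3\|_2\sqrt{2r}\,\|L-\hat L\|_F\lesssim\eta\tau a_L .
\]

\textbf{Conclusion.} Let $c=\|B\|_F^2-\|[[\hat B]]_k\|_F^2$, so that $|c|\lesssim\tau^2$. Expanding both squares around $\hat L$ gives
\begin{equation}\label{eq:identity}
\|A-L\|_F^2-\|\hat A-L\|_F^2-c=-2\ip{A-\hat A}{L-\hat L}.
\end{equation}
The right side has absolute value $\lesssim\eta\tau a_L\le\eta a_L^2$, for all $L\in\cL$ at once. Taking $C_0$ large makes it at most $\eps a_L^2$. \qed

\subsection{Proof of Lemma 1}\label{sec:extend}

We need two more lemmas. Write $G_+$ for the positive part of a symmetric matrix $G$.

\begin{lemma}\label{lem:trace}
Let $X_1,\dots,X_m$ be independent random matrices with $0\preceq X_t\preceq I$. Put $\hat G=\sum_tX_t$, $G=\E\hat G$ and $v=\sum_t\E\tr X_t^2$. For $\ell\ge8$,
\[
\E\tr(G-2\hat G-\ell I)_+\le2v\,e^{-\ell/8}.
\]
\end{lemma}
\begin{proof}
For $y\ge\ell$, let $n(y)$ be the number of eigenvalues of $G-2\hat G$ above $y$. The trace in question is $\int_\ell^\infty n(y)\,dy$. Fix $y$ and put
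\[
H=\sqrt y\,(G+yI)^{-1/2},\qquad X_t'=HX_tH,\qquad Z=H(G-\hat G)H,\qquad V=\sum_t\E X_t'^2 .
\]
Since $H\preceq I$, we have $0\preceq X_t'\preceq I$, $V\preceq HGH\preceq yI$ and $\tr V\le v$. Also $H(G-2\hat G-yI)H=2Z-yI$. By the law of inertia, $n(y)$ is the number of eigenvalues of $Z$ above $y/2$.

Lieb's theorem, in the form \cite[Corollary~3.3]{Tropp}, gives $\E\tr\exp(G_0+\sum_tY_t)\le\tr\exp(G_0+\sum_t\log\E e^{Y_t})$ for fixed symmetric $G_0$ and independent symmetric $Y_t$. Take $G_0=HGH/2$ and $Y_t=-X_t'/2$. The bounds $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log x\le x-1$ yield $\E\tr e^{Z/2}\le\tr e^{V/8}$. As $\E Z=0$,
\[
\E\tr\big(e^{Z/2}-I-Z/2\big)\le\tr\big(e^{V/8}-I\big)\le\frac v8\,e^{y/8}.
\]
Every eigenvalue of $Z$ contributes a nonnegative amount on the left. One above $y/2$ contributes at least $e^{y/4}-1-y/4\ge e^{y/4}/2$. Hence $\E n(y)\le(v/4)e^{-y/8}$. Integrate over $y$.
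\end{proof}

\begin{lemma}\label{lem:factor}
Let $\Omega$ and $\Gamma$ be positive semidefinite, and suppose that
\[
Y^*(I+\Omega/s)^{-1}Y\preceq2(\Gamma+sI)\qquad\text{for all }s>0 .
\]
Then $Y=K_1\Gamma^{1/2}+\Omega^{1/2}J$ for some $K_1,J$ of spectral norm at most $\sqrt2$.
\end{lemma}
\begin{proof}
Adding a positive multiple of $I$ to $\Omega$ and $\Gamma$ preserves the hypothesis. By compactness we may therefore assume that both are invertible. For nonzero vectors $u,w$, the Cauchy--Schwarz inequality gives
\[
(u^*Yw)^2\le2\big(|u|^2+|\Omega^{1/2}u|^2/s\big)\big(|\Gamma^{1/2}w|^2+s|w|^2\big).
\]
Choosing $s=|\Omega^{1/2}u|\,|\Gamma^{1/2}w|/(|u||w|)$, we get
\begin{equation}\label{eq:rankone}
u^*Yw\le\sqrt2\,\big(|u|\,|\Gamma^{1/2}w|+|\Omega^{1/2}u|\,|w|\big).
\end{equation}

Let $\Phi$ be any matrix of the same size as $Y$, of rank $\rho\ge1$. The compact SVDs of $\Phi\Gamma^{1/2}$ and $\Omega^{1/2}\Phi$ give factorizations $\Phi=U_1W_1^*=U_2W_2^*$, with $\rho$ columns in each factor, such that
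\[
\|U_1\|_F\|\Gamma^{1/2}W_1\|_F=\|\Phi\Gamma^{1/2}\|_*,\qquad
\|\Omega^{1/2}U_2\|_F\|W_2\|_F=\|\Omega^{1/2}\Phi\|_* .
\]
There is an invertible $R$ with $U_2=U_1R$ and $W_2=W_1(R^{-1})^*$. Let $R=O_1\Lambda O_2^*$ be its SVD, and let $u_j,w_j$ be the columns of $U_1O_1,W_1O_1$. Then $\Phi=\sum_ju_jw_j^*$, and the columns of $U_2O_2,W_2O_2$ are $\lambda_ju_j$ and $w_j/\lambda_j$. By Cauchy--Schwarz, this one decomposition satisfies both
\[
\sum_j|u_j|\,|\Gamma^{1/2}w_j|\le\|\Phi\Gamma^{1/2}\|_*\qquad\text{and}\qquad
\sum_j|\Omega^{1/2}u_j|\,|w_j|\le\|\Omega^{1/2}\Phi\|_* .
\]
Summing \eqref{eq:rankone} gives $\ip{\Phi}{Y}\le\sqrt2\,(\|\Phi\Gamma^{1/2}\|_*+\|\Omega^{1/2}\Phi\|_*)$. The right side is the support function of the compact convex set $\{K_1\Gamma^{1/2}+\Omega^{1/2}J:\|K_1\|_2,\|J\|_2\le\sqrt2\}$. Hence $Y$ lies in this set.
\end{proof}

We can now prove Lemma~\ref{lem:extend}. Assume $Y\ne0$. Let $\omega_i=(\ell M/m)|y_i|^2$, $\Omega=\operatorname{diag}(\omega_i)$ and $R=SY$. For $s>0$, apply Lemma~\ref{lem:trace} to
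\[
X_t=\frac{\ell M}{m}\cdot\frac{y_{i_t}y_{i_t}^*}{s+\omega_{i_t}},
\]
which has norm $\omega_{i_t}/(s+\omega_{i_t})\le1$. Here
\[
G=\frac\ell s\,Y^*(I+\Omega/s)^{-1}Y,\qquad\hat G\preceq\frac\ell s\,R^*R,\qquad v=\frac mM\sum_i\frac{\omega_i^2}{(s+\omega_i)^2}.
\]
With $\Theta_s=(s/\ell)(G-2\hat G-\ell I)_+$, we obtain
\begin{equation}\label{eq:scale}
Y^*(I+\Omega/s)^{-1}Y\preceq2R^*R+sI+\Theta_s,\qquad
\E\tr\Theta_s\le2e^{-\ell/8}\frac{m}{\ell M}\sum_i\frac{s\,\omega_i^2}{(s+\omega_i)^2}.
\end{equation}
Let $\Theta=\sum_s\Theta_s$, where $s$ runs over the integer powers of $2$. For $\omega>0$,
\[
\sum_s\frac{s\,\omega^2}{(s+\omega)^2}\le\sum_{s\le\omega}s+\sum_{s>\omega}\frac{\omega^2}{s}\le4\omega .
\]
Hence $\E\tr\Theta\le8e^{-\ell/8}\|Y\|_F^2=8\eta^2\|Y\|_F^2$.

The matrix $(I+\Omega/s)^{-1}$ increases with $s$. Rounding any $s>0$ up to a power of $2$ in \eqref{eq:scale} verifies the hypothesis of Lemma~\ref{lem:factor} with $\Gamma=R^*R+\Theta$. By the polar decomposition, $\Gamma^{1/2}$ is a contraction times $\left[\begin{smallmatrix}R\\\Theta^{1/2}\end{smallmatrix}\right]$. Thus
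\[
Y=KR+K_2\Theta^{1/2}+\Omega^{1/2}J,\qquad\|K\|_2,\ \|K_2\|_2,\ \|J\|_2\le\sqrt2 ,
\]
and $\|Y-KR-\Omega^{1/2}J\|_F^2\le2\tr\Theta$.

It remains to replace $\Omega^{1/2}$ by $D$. They differ only in rows with $\omega_i>\|Y\|_F^2$. In those rows, set $K$ to zero and $J$ to $y_i^*/\|Y\|_F$. The residual in those rows becomes zero, and now $\|K\|_2\le\sqrt2$ and $\|J\|_2\le\sqrt3$. The minimum in \eqref{eq:extend} is therefore at most $2\tr\Theta$. \qed

\section{Proof of Theorem 3}

Suppose that one matrix $\hat A$ satisfies \eqref{eq:main} for both $A$ and $A'$, with constants $c,c'$. Let $L\in\cL$, and suppose $\|A\|_F=\|A'\|_F=\|L\|_F=a$. Subtracting the two guarantees at $L$, and again at $-L$, gives $|\mp2\ip{A-A'}{L}-(c-c')|\le8\eps a^2$. Hence
\begin{equation}\label{eq:two}
|\ip{A-A'}{L}|\le4\eps a^2 .
\end{equation}
In each part we prove the bound involving $N$. The bound involving $M$ follows by transposition.

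\textbf{Part (a).} Let $g=\lceil M/(\mu r)\rceil$ and $h=\lfloor16\eps^2g\rfloor+1\le g$. Take $A=\mathbf 1_Hv^*/\sqrt{hN}$, where $H$ is a uniform set of $h$ rows and $v$ is a uniform sign vector. Suppose $b\le MN/(4h)$. The expected number of entries read in the rows $H$ is at most $N/4$. So with probability at least $1/2$, the set $\mathcal J$ of columns with no such entry has size at least $N/2$.

Flip $v$ on $\mathcal J$ to obtain $A'$. This preserves the distribution of the input and all the entries read. Choose $H'\supseteq H$ of size $g$, and let $L=\mathbf 1_{H'}v^*/\sqrt{gN}\in\cL$. When $|\mathcal J|\ge N/2$,
\[
\ip{A-A'}{L}=2\sqrt{h/g}\;|\mathcal J|/N>4\eps .
\]
By \eqref{eq:two}, the algorithm then fails on $A$ or on $A'$. Its failure probability is at least $1/4$, a contradiction. Since $h\le2\max\{1,32\eps^2M/(\mu r)\}$, we get $b\ge\frac1{256}\min\{MN,\mu rN/\eps^2\}$.

\textbf{Part (b).} Let $t=\min\{\lfloor M/r\rfloor,\lfloor(33\eps)^{-2}\rfloor\}$ and $g=\lfloor M/(rt)\rfloor$. Let $A_0$ be a uniform $rt\times N$ sign matrix. Split its rows into $r$ groups of size $t$, and let $U_0$ hold the normalized indicators of the groups. Form $A$ and $U$ by stacking $g$ copies of $A_0/\sqrt g$ and $U_0/\sqrt g$, padded with zero rows. Then $U$ has orthonormal columns and leverage scores at most $1/(gt)\le2r/M$.

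Suppose $b\le rtN/4$. Run the algorithm on $A$, and obtain $A'$ by redrawing all unread entries of $A_0$. The algorithm returns the same output on $A'$. With probability at least $0.8$ this output is valid for both inputs.

Given the run, the $rN$ entries of $\Delta=U^*(A-A')$ are independent and symmetric, with variance at most $2$. At least half of them involve $t/2$ or more unread entries. Each of these is a Rademacher sum of variance at least $1$, so its expected absolute value is at least $1/2$. By Chebyshev's inequality, $\sum_{ij}|\Delta_{ij}|\ge rN/8$ with probability at least $0.9$.

Let $G=\operatorname{sign}(\Delta)$, with ties broken by fair coins. This is a uniform $r\times N$ sign matrix. Since $N\ge Cr$, we have $GG^*\succeq(N/2)I$ with probability at least $0.9$ \cite[Theorem~5.39]{Ver}. Its row space then has leverage scores at most $2r/N$, so $L=\sqrt t\,UG\in\cL$.

With positive probability all three events hold. Then \eqref{eq:two}, with $a^2=rtN$, gives $\sqrt t\,rN/8\le4\eps rtN$. This contradicts $\sqrt t\le1/(33\eps)$. Hence $b>rtN/4$. \qed

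\section{Proof of Theorem 4}

Let $\theta=\eps/C\le1/3$. Compute $\hat A$ by Theorem~\ref{thm:main} for the class $\cL(r,\mu/\theta,\nu/\theta)$ with accuracy $\theta$. Keep $\alpha=\mu r/M$ and $\beta=\nu r/N$. Minimize
\[
f(X,X',Z)=\|\hat A\|_F^2-2\ip{\hat A}{Z}+\tfrac12\tr(Z^*X^\dagger Z)+\tfrac12\tr(ZX'^\dagger Z^*)
\]
subject to
\[
0\preceq X\preceq I,\quad\tr X\le r,\quad X_{ii}\le\alpha,\qquad 0\preceq X'\preceq I,\quad\tr X'\le r,\quad X'_{jj}\le\beta,
\]
with the columns of $Z$ in $\operatorname{range}(X)$ and its rows in $\operatorname{range}(X')$. By Schur complements this is a semidefinite program. For $L\in\cL(r,\mu,\nu)$, take $Z=L$ and let $X,X'$ project onto its column and row spaces. This shows that the optimal value is at most $\hat a=\min_{L\in\cL(r,\mu,\nu)}\|\hat A-L\|_F^2$.

Take an optimal point. Let $\Pi_1,\Pi_2$ be the spectral projectors of $X,X'$ for eigenvalues at least $\theta$. Return $\tilde L=[[G]]_r$, where $G=\Pi_1\hat A\Pi_2$. Since $\Pi_1\preceq X/\theta$ and $\Pi_2\preceq X'/\theta$, we have $\tilde L\in\cL(r,\mu/\theta,\nu/\theta)$.

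In eigenbases of $X$ and $X'$, with eigenvalues $x_i$ and $x'_j$,
\[
f=\sum_{ij}\big[(\hat a_{ij}-z_{ij})^2+w_{ij}z_{ij}^2\big],\qquad w_{ij}=\tfrac12\big(1/x_i+1/x_j'\big)-1\ge0 ,
\]
where $z_{ij}=0$ whenever $w_{ij}=\infty$. Passing to $Z'=\Pi_1Z\Pi_2$ sets to zero only entries with $w_{ij}\ge(1-\theta)/(2\theta)$. Since $\hat a_{ij}^2\le(1+1/w_{ij})[(\hat a_{ij}-z_{ij})^2+w_{ij}z_{ij}^2]$, we get
\[
f(X,X',Z')\le\frac{1+\theta}{1-\theta}\,\hat a\le(1+3\theta)\hat a .
\]
By symmetry, assume $\tr(Z'^*X^\dagger Z')\le\tr(Z'X'^\dagger Z'^*)$. Completing the square and using Ky Fan's maximum principle,
\begin{align*}
f(X,X',Z')&\ge\|\hat A\|_F^2-2\ip{G}{Z'}+\tr(Z'^*X^\dagger Z')\\
&\ge\|\hat A\|_F^2-\tr(G^*XG)\ \ge\ \|\hat A\|_F^2-\|[[G]]_r\|_F^2=\|\hat A-\tilde L\|_F^2 .
\end{align*}
Thus $\|\hat A-\tilde L\|_F^2\le(1+3\theta)\hat a$. Apply Corollary~\ref{cor:opt} with $\mathcal C=\cL(r,\mu,\nu)\cup\{\tilde L\}$ and $\gamma=3\theta$. For $C$ large it gives $\|A-\tilde L\|_F^2\le(1+\eps)\min\{\tau^2,\|A-\tilde L\|_F^2\}\le(1+\eps)\tau^2$. \qed

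\section{Proof of Theorem 5}

In this section all constants depend on $d$, and the failure probability of each estimate is lowered accordingly. A matrix with subscript $j$ acts in mode $j$, and matrices acting in different modes commute. For $I\subseteq[d]=\{1,\dots,d\}$, write $S_I=\prod_{j\in I}S_j$, and similarly for other letters. Let $\|\cdot\|_{(j)}$ be the norm $\|\cdot\|_{\row}$ of the mode-$j$ unfolding, with $\alpha_j=\mu r/N_j$. By \eqref{eq:norm}, a matrix acting in another mode increases $\|\cdot\|_{(j)}$ by at most its spectral norm. Let $\tau=\min_{L\in\cL_d}\|A-L\|_F$, attained at $L_\star$. Draw independent $m\times N_j$ samplers $S_j^0,S_j^1,S_j$ for each mode.

\textbf{The pilot approximation.} Let $Q_j$ be the output of Basis, with parameter $\alpha_j$, on the mode-$j$ unfolding of $S^0_{[d]\setminus j}A$. Put $\Pi_j=Q_jQ_j^*$ and $\Pi_j^\perp=I-\Pi_j$. Theorem~\ref{thm:basis} and \eqref{eq:moments} give $\|\Pi_j^\perp S^0_{[d]\setminus j}L_\star\|_F\lesssim\tau$. Applying \eqref{eq:chernoff} in each other mode gives $\|\Pi_j^\perp L_\star\|_F\lesssim\tau$, and so $\|\Pi_j^\perp A\|_F\lesssim\tau$.

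Let $O_j=Q_j(S_j^1Q_j)^\dagger S_j^1$, $\hat L=O_{[d]}A$ and $B=A-\hat L$. The tensor $E=A-\Pi_{[d]}A$ has $\|E\|_F\lesssim\tau$ and is independent of the $S^1_j$. By \eqref{eq:chernoff} and \eqref{eq:moments}, $B=E-O_{[d]}E$ and $\|B\|_F\lesssim\tau$. Condition on $B$ and the $Q_j$ from now on.

\textbf{Extrapolation.} Put $B_I=S_{[d]\setminus I}B$. The algorithm forms $B_I$ only for $|I|\le1$. Let $K_j$ be the output of Extend on the mode-$j$ unfolding of $B_{\{j\}}$ and the sampler $S_j$. Write $G\approx_IG'$ if $G-G'=\sum_{j\in I}\Delta_j$ with $\|\Delta_j\|_{(j)}\lesssim\eta\tau$. We claim that
\begin{equation}\label{eq:tensor}
B_I\approx_IK_jB_{I\setminus j}\qquad\text{whenever }j\in I .
\end{equation}
For $I=\{j\}$ this is \eqref{eq:K}. For each $l$, the tensors $B_I$ with $l\in I$ are independent of $S_l$. Apply \eqref{eq:K} to the concatenation of their mode-$l$ unfoldings. This gives one matrix $H_l$ with $\|H_l\|_2\le2$ and $B_I\approx_{\{l\}}H_lB_{I\setminus l}$ for all such $I$. If $|I|\ge2$, choose $l\in I\setminus j$. By induction on $|I|$,
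\[
B_I\ \approx_{\{l\}}\ H_lB_{I\setminus l}\ \approx_{I\setminus l}\ H_lK_jB_{I\setminus\{j,l\}}=K_jH_lB_{I\setminus\{j,l\}}\ \approx_{\{l\}}\ K_jB_{I\setminus j}.
\]
This proves \eqref{eq:tensor}. Removing one mode at a time gives $B\approx_{[d]}K_{[d]}B_\emptyset$.

\textbf{The sketch.} The projectors $\mathcal P_I=\Pi_I^\perp\Pi_{[d]\setminus I}$ sum to the identity. Return
\[
\hat A=\hat L+\sum_{|I|\le1}\mathcal P_IS^*_{[d]\setminus I}B_I+\sum_{|I|\ge2}\mathcal P_IK_{[d]}B_\emptyset .
\]
This is a sum of a bounded number of factored tensors, and the stated costs follow as in Section~\ref{sec:alg}.

For $|I|\le1$, replace $\Pi_jS_j^*S_j$ by $\Pi_j$ one mode at a time. By \eqref{eq:moments} and independence, $\|\mathcal P_I(B-S^*_{[d]\setminus I}B_I)\|_F\lesssim\eta\tau$.

For $|I|\ge2$, we have $\mathcal P_I\hat L=0$, so it suffices to bound $\ip{\Delta_j}{\mathcal P_IL}$ when $\|\Delta_j\|_{(j)}\lesssim\eta\tau$. Let $U_j$ be an orthonormal basis for mode $j$ of $L$, and choose $l\in I\setminus j$. Then $\mathcal P_IL=U_j'G$, where $U_j'$ is $\Pi_jU_j$ or $\Pi_j^\perp U_j$, and $\|G\|_F\le\|\Pi_l^\perp L\|_F\lesssim\|A-L\|_F$. The matrix $U_j'$ is a contraction with rows of norm at most $5\sqrt{\alpha_j}$. Hence $|\ip{\Delta_j}{\mathcal P_IL}|\lesssim\eta\tau\|A-L\|_F$.

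Summing over $I$ and using $\|L-\hat L\|_F\lesssim\|A-L\|_F$, we obtain $|\ip{A-\hat A}{L-\hat L}|\lesssim\eta\|A-L\|_F^2$ for all $L\in\cL_d$. Identity \eqref{eq:identity}, with $c=\|B\|_F^2-\|\hat A-\hat L\|_F^2$, finishes the proof. \qed

\end{document}
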